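\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\osc}{osc}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\mb}{\mathbf}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\zt}{\tilde{\mathbf{z}}}
\newcommand{\zc}{\mathbf{z}^{\circ}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nrm}[1]{\Vert #1\Vert_{\Omega}}

\title{A Backward Stable Big-$M$ Reformulation of Bilevel Linear Programs\\ and a Sharp Threshold for A Posteriori Verification}
\author{Claude}
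\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Optimistic \emph{bilevel linear programs} (BLPs) are commonly solved through a mixed-integer linear program (MILP) in which the follower's dual variables are bounded by a guessed \emph{big}-$M$. Deciding whether the resulting solution is bilevel optimal is coNP-complete. We show that an optimality guarantee is available even when the guess is wrong. Consider a BLP with continuous variables, a bounded constraint region and valid primal bounds, and let $\Delta$ be the range of the follower's objective on that region. We replace the componentwise dual bounds by a bound $M>\Delta$ on one suitably weighted sum. Every optimal solution of this MILP is bilevel feasible, and it is an \emph{exact global optimum} of an explicit BLP at normwise relative distance at most $\Delta/M$ from the given one. The estimate involves no dimension, encoding length or condition number. It is also a sharp complexity threshold: for each fixed $\rho<1$, deciding whether distance $\rho\Delta/M$ suffices is coNP-hard. The standard componentwise formulation has no such guarantee in general, but it inherits one whenever its solution passes a polynomial-time test. We prove related guarantees for min-max problems with integer leader variables and, when the dual bound is not binding, for conic followers.
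\end{abstract}

\section{Introduction}\label{sec:intro}

In a \emph{bilevel program}, a \emph{leader} fixes some of the variables, and a \emph{follower} chooses the remaining ones by solving an optimization problem that depends on the leader's decision; see the survey \cite{Kleinert2021}. We study optimistic \emph{bilevel linear programs} with rational data, written in the notation of~\cite{KP2026}:
\begin{align*}
[\textbf{BLP}]:\quad \min_{\bx,\by}\;& c(\bx,\by):=\mb a^\top\bx+\mb d^\top\by\\
\text{s.t. }& \mb H\bx+\mb G\by\le\mb h,\\
&\by\in\argmin_{\bar\by}\big\{\bg^\top\bar\by:\ \mb L\bx+\bF\bar\by\le\mb f\big\}.
\end{align*}
The leader has $n_l$ variables, and the follower has $m_f$ constraints. An instance with $\mb G=\mb 0$ and $\mb d=-\bg$ is called a \emph{min-max} problem. For $\bz=(\bx,\by)$, denote the slacks of the two players by
\[
\br(\bz):=\mb h-\mb H\bx-\mb G\by,\qquad \bs(\bz):=\mb f-\mb L\bx-\bF\by .
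\]
The \emph{constraint region} and the follower's \emph{dual polyhedron} are
\[
\Omega:=\{\bz:\ \br(\bz)\ge\mb 0,\ \bs(\bz)\ge\mb 0\},\qquad
P:=\{\bl\ge\mb 0:\ \bg+\bF^\top\bl=\mb 0\}.
\]
We call $\bl\in P$ a \emph{multiplier} of $\bz\in\Omega$ if $\bl^\top\bs(\bz)=0$. By the Karush--Kuhn--Tucker (KKT) conditions, the bilevel feasible points are exactly the points of $\Omega$ that have a multiplier. The linearization of Fortuny-Amat and McCarl \cite{Fortuny1981} then gives the \emph{standard formulation}
\[
[\textbf{MILP}]:\quad \min\big\{c(\bz):\ \bz\in\Omega,\ \bl\in P,\ \bl\le M^d\mb u,\ \bs(\bz)\le M^p(\mb 1-\mb u),\ \mb u\in\{0,1\}^{m_f}\big\}.
\]

If $\Omega$ is bounded, a valid $M^p$ is found by linear programming. The difficulty is $M^d$. Buchheim \cite{Buchheim2023} computes a correct value in polynomial time, but it is exponentially large in general. In applications, $M^d$ is therefore tuned by trial and error, which can return a poor solution, as shown by Pineda and Morales \cite{Pineda2019}. Kleinert et al.\ \cite{Kleinert2020} prove that natural criteria for validating $M^d$ in advance are intractable. Ketkov and Prokopyev \cite{KP2026} show that solving [\textbf{MILP}] first does not help: deciding whether its optimal solution is bilevel optimal is coNP-complete. Their result persists when the solution survives polynomially many doublings of the big-$M$.

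These results leave a computed solution with no guarantee beyond feasibility. However, they all concern optimality for exactly the given data. Numerical analysis offers another standard, going back to Wilkinson \cite{Wilkinson1963}: a method is \emph{backward stable} if its output is the exact answer to a nearby problem. If the data are estimates, such an output cannot be rejected on the basis of the data. This suggests two questions:
\begin{itemize}
\item[\textbf{Q1}.] Is a solution obtained with an incorrect big-$M$ an exact optimum of a nearby instance of [\textbf{BLP}]?
\item[\textbf{Q2}.] For which distances can this property be verified a posteriori in polynomial time?
\end{itemize}

We answer both for bounded $\Omega$ and valid $M^p$. Let $\Delta$ be the range of $\bg^\top\by$ on $\Omega$, and let $\bw$ be the follower's slack vector at a relative interior point of $\Omega$. Our \emph{aggregated formulation} imposes $\bw^\top\bl\le M$, with $M>\Delta$, in place of $\bl\le M^d\mb 1$. Distances are relative and are defined in Section~\ref{sec:KKT}. The results are as follows:
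\begin{itemize}
\item Every optimal solution of the aggregated formulation is a global optimum of an explicit instance within distance $\Delta/M$ (Theorem~\ref{thm:main}). Coupling constraints and degeneracy are allowed.
\item A solution of the standard formulation inherits this guarantee if it passes a linear programming test (Corollary~\ref{cor:test}). With rows scaled so that $\bw=\mb 1$, it suffices that the optimal value survives $\lceil\log_2m_f\rceil$ doublings of $M^d$. Without the test, the distance need not tend to zero as $M^d$ grows (Theorem~\ref{thm:box}).
\item For every fixed $\rho<1$, it is coNP-hard to decide whether the solution of the aggregated formulation is optimal for some instance within distance $\rho\Delta/M$ (Theorem~\ref{thm:hard}). Thus, verification changes from hard to trivial exactly at $\Delta/M$.
\item For min-max problems, only the follower's constraints need to be perturbed, and the leader may have integer variables (Theorems~\ref{thm:mm} and~\ref{thm:dual}). The range of the leader's objective then takes the place of $\Delta$.
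\item The construction extends to conic followers that are strictly feasible at one point of $\Omega$, provided that the dual bound is not binding (Theorem~\ref{thm:conic}).
\end{itemize}
All guarantees assume that the single-level problem is solved exactly. They are also \emph{normwise}: the perturbation may fill in zeros of $\bF$ or change the sign of a tiny entry. Remark~\ref{rem:sign} shows that this cannot be avoided.

The main obstacle is that $\bF$ occurs in both the primal and the dual part of the KKT system. A small change of $\bF$ can remove the large multipliers, but it also moves the faces of $\Omega$ and may create good solutions that the MILP never saw. We use a change that truncates $P$ and acts on $\Omega$ as a projective transformation, so that no new faces appear.

The ingredients have precedents in single-level optimization. Renegar \cite{Renegar1994} bounds solutions of linear programs in terms of the distance to ill-posedness, and Pe\~na \cite{Pena2000} studies this distance through rank-one perturbations. The correspondence between projective transformations and rank-one updates is familiar from interior-point methods; see \cite{Belloni2009,Karmarkar1984}. It is also folklore that dual bounds amount to penalized violation variables in the primal. That interpretation adds variables to the problem, whereas we only perturb its data. For BLPs, Beck et al.\ \cite{Beck2023} bound the distance from nearly feasible to feasible points, with constants of polynomial encoding length, and Lefebvre et al.\ \cite{Lefebvre2026} study calmness under right-hand side perturbations. We are not aware of an earlier backward error bound for global optimality under an incorrect big-$M$.

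Sections~\ref{sec:KKT} and~\ref{sec:box} treat the aggregated and the standard formulation, respectively, and Section~\ref{sec:hard} proves the hardness result. Sections~\ref{sec:mm} and~\ref{sec:conic} deal with min-max and conic problems. Section~\ref{sec:conclusion} concludes.

\medskip\noindent\textbf{Notation.} Boldface letters are vectors and matrices, $\mb 1$ is the all-ones vector, and $[n]=\{1,\dots,n\}$. A prime marks the data and functions of a perturbed instance. For an affine function $\varphi$, we put
\[
\osc(\varphi):=\max_\Omega\varphi-\min_\Omega\varphi,\qquad
\nrm{\varphi}:=\max\{0,\max_\Omega\varphi\}-\min\{0,\min_\Omega\varphi\}.
\]
Thus $\nrm\varphi$ bounds both $\osc(\varphi)$ and $\max_\Omega|\varphi|$, and it equals $\osc(\varphi)$ if $\varphi$ vanishes somewhere on $\Omega$. Finally, $\Delta:=\osc(\bg^\top\by)$.

\section{KKT-based reformulation with an aggregated bound}\label{sec:KKT}

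We work under the following assumption:
\begin{itemize}
\item[\textbf{A1.}] The set $\Omega$ is non-empty and bounded, and $M^p\ge\max_\Omega s_j$ for all $j\in[m_f]$.
\end{itemize}

An \emph{$\eps$-perturbation} of [\textbf{BLP}] is an instance of the same dimensions, possibly with a constant term in the leader's objective, such that for all $i$ and $j$,
\begin{equation}\label{eq:dist}
\begin{aligned}
\nrm{s_j'-s_j}&\le\eps\nrm{s_j}, &\qquad \nrm{r_i'-r_i}&\le\eps\nrm{r_i},\\
\nrm{c'-c}&\le\eps\osc(c), & \osc\big((\bg'-\bg)^\top\by\big)&\le\eps\Delta .
\end{aligned}
\end{equation}
That is, each constraint changes on $\Omega$ by at most a fraction $\eps$ of its largest slack, and each objective by at most a fraction $\eps$ of its range. The definition does not depend on the units of the variables or of the rows. We call a point \emph{$\eps$-backward optimal} if it is an optimal solution of some $\eps$-perturbation. If $\Omega$ is not full-dimensional, then $\nrm{\cdot}$ is only a seminorm, so we also state all perturbed coefficients explicitly.

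Fix a rational point $\zc$ in the relative interior of $\Omega$, and let $\bw:=\bs(\zc)$. Both $\zc$ and $\Delta$ can be computed by linear programming. For a rational $M>\Delta$, the aggregated formulation is
\begin{align*}
[\textbf{MILP-A}]:\quad\min_{\bz,\bl,\mb u}\;& c(\bz)\\
\text{s.t. }&\bz\in\Omega,\quad \bl\in P,\quad \bw^\top\bl\le M,\\
& w_j\lambda_j\le Mu_j,\quad s_j(\bz)\le M^p(1-u_j),\quad u_j\in\{0,1\}\qquad\forall j\in[m_f].
\end{align*}
If $\bw=\mb 1$, this is [\textbf{MILP}] with $M^d=M$ and one additional inequality.

Note that $w_j=0$ only if $s_j$ vanishes on all of $\Omega$. Hence $s_j(\bz)>0$ forces $u_j=0$ and $\lambda_j=0$. Conversely, given a multiplier with $\bw^\top\bl\le M$, we may set $u_j=1$ exactly for the tight constraints. The feasible set of [\textbf{MILP-A}] therefore projects onto
\[
S_M:=\{\bz\in\Omega:\ \bz\text{ has a multiplier }\bl\text{ with }\bw^\top\bl\le M\}.
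\]

We first show that the aggregated bound can be absorbed into the follower's matrix.

\begin{lemma}\label{lem:dual}
One can compute in polynomial time a rational $t\in(0,1/M)$ such that, with $\bF':=\bF+t\bw\bg^\top$, the following are equivalent for every $J\subseteq[m_f]$:
\begin{enumerate}
\item[(i)] some $\bl\in P$ with support in $J$ satisfies $\bw^\top\bl\le M$;
\item[(ii)] some $\bl'\ge\mb 0$ with support in $J$ satisfies $\bg+\bF'^\top\bl'=\mb 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Cramer's rule, we can compute in polynomial time an integer $D$ that bounds the denominator of $\bw^\top\mb v$ for every vertex $\mb v$ of $P$. Let $q$ be the denominator of $M$, and define $t$ by $1/t=M+1/(qD)$. Then no vertex of $P$ satisfies $M<\bw^\top\mb v<1/t$.

The equation in (ii) reads
\begin{equation}\label{eq:dual}
(1+t\bw^\top\bl')\,\bg+\bF^\top\bl'=\mb 0 .
\end{equation}
If $\bl$ satisfies (i), then $t\bw^\top\bl<1$, and $\bl':=\bl/(1-t\bw^\top\bl)$ satisfies \eqref{eq:dual}.

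If $\bl'$ satisfies (ii), then $\bl:=\bl'/(1+t\bw^\top\bl')$ lies in $P$, has support in $J$, and satisfies $\bw^\top\bl<1/t$. The points of $P$ with support in $J$ thus form a non-empty pointed face, on which $\bw^\top\bl\ge0$. The minimum of $\bw^\top\bl$ over this face is attained at a vertex of $P$ and is less than $1/t$. By the choice of $t$, it is at most $M$.
\end{proof}

Next, we extend this change of $\bF$ to the whole instance. Given $\zt=(\tilde\bx,\tilde\by)\in\Omega$, let $\theta(\bz):=t\,\bg^\top(\by-\tilde\by)$, and define
\begin{equation}\label{eq:pert}
\bs':=\bs-\theta\,\bs(\zc),\qquad \br':=\br-\theta\,\br(\zc),\qquad c':=c-\theta\,\big(c(\zc)-c(\zt)\big).
\end{equation}
In terms of the data, $\mb H$, $\mb L$, $\mb a$ and $\bg$ are unchanged, the leader's objective acquires a constant term, and
\begin{equation}\label{eq:data}
\begin{gathered}
\bF'=\bF+t\,\bw\bg^\top,\qquad \mb G'=\mb G+t\,\br(\zc)\bg^\top,\qquad \mb d'=\mb d-t\big(c(\zc)-c(\zt)\big)\bg,\\
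\mb f'=\mb f+t(\bg^\top\tilde\by)\,\bw,\qquad \mb h'=\mb h+t(\bg^\top\tilde\by)\,\br(\zc).
\end{gathered}
\end{equation}
This is a rank-one change. If the follower's objective is a single variable, then only the column of that variable and the right-hand sides are affected. Let $\Omega'$ be the constraint region of the new instance.

\begin{lemma}\label{lem:primal}
Let $t>0$ and $t\Delta<1$. Then $\theta<1$ on $\Omega'$, and
\[
\Phi(\bz'):=\frac{\bz'-\theta(\bz')\,\zc}{1-\theta(\bz')}
\]
is a bijection from $\Omega'$ onto $\Omega$ with $\Phi(\zt)=\zt$. For $\bz'\in\Omega'$ and $\bz=\Phi(\bz')$,
\begin{equation}\label{eq:scale}
\begin{gathered}
\bs'(\bz')=(1-\theta(\bz'))\,\bs(\bz),\qquad \br'(\bz')=(1-\theta(\bz'))\,\br(\bz),\\
c'(\bz')-c(\zt)=(1-\theta(\bz'))\,\big(c(\bz)-c(\zt)\big).
\end{gathered}
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $\bz'\in\Omega'$ and $\theta(\bz')\ge1$. By \eqref{eq:pert}, $\bs(\bz')\ge\bs(\zc)$ and $\br(\bz')\ge\br(\zc)$, so $\bz'-\zc$ is a recession direction of $\Omega$. Since $\Omega$ is bounded, $\bz'=\zc$. This contradicts $\theta(\zc)\le t\Delta<1$.

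Whenever $\theta(\bz')<1$ and $\bz=\Phi(\bz')$, we have $\bz'=(1-\theta(\bz'))\bz+\theta(\bz')\zc$. Hence every affine function $\varphi$ satisfies
\begin{equation}\label{eq:affine}
\varphi(\bz')-\theta(\bz')\varphi(\zc)=(1-\theta(\bz'))\,\varphi(\bz).
\end{equation}
Taking $\varphi=s_j$, $\varphi=r_i$ and $\varphi=c-c(\zt)$ gives \eqref{eq:scale}. In particular, $\Phi(\Omega')\subseteq\Omega$.

Now let $\bz\in\Omega$, and put
\[
\tau:=\frac{\theta(\bz)}{1+\theta(\bz)-\theta(\zc)},\qquad \bz':=(1-\tau)\bz+\tau\zc .
\]
The denominator is at least $1-t\Delta>0$, and $\theta(\zc)<1$ implies $\tau<1$. Moreover, $\theta(\bz')=\theta(\bz)-\tau(\theta(\bz)-\theta(\zc))=\tau$. Thus $\Phi(\bz')=\bz$, and $\bz'\in\Omega'$ by \eqref{eq:affine}. The preimage is unique, because \eqref{eq:affine} with $\varphi=\theta$ forces $\theta(\bz')=\tau$. For $\bz=\zt$, we get $\tau=0$ and $\bz'=\zt$.
\end{proof}

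The two lemmas yield our main result.

\begin{theorem}\label{thm:main}
Assume \textup{\textbf{A1}} and $M>\Delta$, and let $\zt$ be an optimal solution of \textup{[\textbf{MILP-A}]}. Then $\zt$ is bilevel feasible for \textup{[\textbf{BLP}]} and is $(\Delta/M)$-backward optimal. More precisely, the instance \eqref{eq:pert}, with $t$ from Lemma~\ref{lem:dual}, is computable in polynomial time and has the following properties:
\begin{enumerate}
\item[(a)] it is a $(\Delta/M)$-perturbation of \textup{[\textbf{BLP}]};
\item[(b)] its bilevel feasible set is $\Phi^{-1}(S_M)$;
\item[(c)] $\zt$ is a globally optimal solution, and the optimal value is $c(\zt)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The point $\zt$ is bilevel feasible because it lies in $S_M$. Since $\theta(\zt)=0$, we have $\nrm\theta=t\Delta\le\Delta/M$. Also,
\[
0\le s_j(\zc)\le\nrm{s_j},\qquad 0\le r_i(\zc)\le\nrm{r_i},\qquad |c(\zc)-c(\zt)|\le\osc(c).
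\]
Therefore, \eqref{eq:pert} satisfies \eqref{eq:dist} with $\eps=\Delta/M$, which proves (a).

Let $\bz'\in\Omega'$ and $\bz=\Phi(\bz')$. By \eqref{eq:scale}, the same set $J$ of follower constraints is tight at $\bz'$ in the perturbed instance and at $\bz$ in the original one. By the KKT conditions, $\bz'$ is bilevel feasible for the perturbed instance if and only if $J$ satisfies condition (ii) of Lemma~\ref{lem:dual}. On the other hand, $\bz\in S_M$ if and only if $J$ satisfies condition (i). This proves (b).

In particular, $\zt=\Phi^{-1}(\zt)$ is bilevel feasible for the perturbed instance, and $c'(\zt)=c(\zt)$. For any other bilevel feasible $\bz'$, we have $\Phi(\bz')\in S_M$, and hence $c(\Phi(\bz'))\ge c(\zt)$. The last identity in \eqref{eq:scale} gives $c'(\bz')\ge c(\zt)$, which proves (c).
\end{proof}

Thus $M=\Delta/\eps$ gives backward error $\eps$, however large the smallest correct big-$M$ may be. The theorem also bounds the error in the optimal value by the sensitivity of the instance. Let $v^*$ and $v_M$ be the optimal values of [\textbf{BLP}] and [\textbf{MILP-A}], and let $v^+(\eps)$ be the supremum of the optimal values of all $\eps$-perturbations. Infeasible problems have value $+\infty$.

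\begin{corollary}\label{cor:value}
Under \textup{\textbf{A1}}, for every $M>\Delta$ we have $v^*\le v_M\le v^+(\Delta/M)$.
\end{corollary}
\begin{proof}
If $S_M\neq\emptyset$, apply Theorem~\ref{thm:main}. Otherwise, use \eqref{eq:pert} with $\zt:=\zc$. The proofs of (a) and (b) apply to any $\zt\in\Omega$, and they give an infeasible $(\Delta/M)$-perturbation.
\end{proof}

In other words, any improvement that [\textbf{MILP-A}] misses can be eliminated entirely by a data error of relative size $\Delta/M$, even if the leader learns the error before deciding.

\begin{remark}
If $\mb G=\mb 0$, then \eqref{eq:data} may introduce coupling constraints. To avoid this, first list the rows $\mb H\bx\le\mb h$ among the follower's constraints. Their multipliers can be taken to be zero, so neither the bilevel feasible set nor $S_M$ changes. The perturbed instance then has follower constraints only.
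\end{remark}

\section{KKT-based reformulation with componentwise bounds}\label{sec:box}

We now return to the standard formulation. The test in part (a) below requires one linear program.

\begin{corollary}\label{cor:test}
Assume \textup{\textbf{A1}}, $w_{\min}:=\min_jw_j>0$, and $M:=M^dw_{\min}>\Delta$. A point $\zt$ is $(\Delta/M)$-backward optimal in each of the following cases:
\begin{enumerate}
\item[(a)] $\zt$ is optimal for \textup{[\textbf{MILP}]} and has a multiplier with $\bw^\top\bl\le M$;
\item[(b)] $\zt$ is optimal for \textup{[\textbf{MILP}]} with dual bound $2^{-k}M^d$, where $2^k\ge\mb 1^\top\bw/w_{\min}$, and raising that bound to $M^d$ leaves the optimal value unchanged.
\end{enumerate}
\end{corollary}
\begin{proof}
For $\bl\ge\mb 0$, the inequality $\bw^\top\bl\le M$ implies $\bl\le M^d\mb 1$. Hence every point of $S_M$ is feasible for [\textbf{MILP}]. In case (a), $\zt\in S_M$, so $\zt$ is optimal for [\textbf{MILP-A}], and Theorem~\ref{thm:main} applies. In case (b), $\zt$ is optimal for the bound $M^d$ and has a multiplier with $\bw^\top\bl\le2^{-k}M^d\,\mb 1^\top\bw\le M$, so (a) applies.
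\end{proof}

By \cite[Remark~1]{KP2026}, stability under doubling does not certify bilevel optimality. Part (b) shows what it does certify: once the test is passed, every further doubling without improvement halves the bound on the backward error.

The test cannot be dropped. Nor can it be replaced by the customary check that no big-$M$ bound is attained.

\begin{theorem}\label{thm:box}
For all rational $M^d,M^p\ge2$, there is a min-max instance with three variables, data in $[-1,1]$ and $\Delta=1$ that satisfies \textup{\textbf{A1}} and has the following property. The optimal point $\zt$ of \textup{[\textbf{MILP}]} is unique, has slacks below $M^p$ and a multiplier below $M^d\mb 1$, and is not $\frac1{100}$-backward optimal.
\end{theorem}
\begin{proof}
Let $\delta:=2/(3M^d)\le\frac13$, and consider
\begin{equation}\label{eq:box}
\begin{aligned}
\min_{\bx,y}\;& y-\tfrac14(x_1+x_2)\\
\text{s.t. }& x_1\le1,\quad x_2\le1,\\
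& y\in\argmin_{\bar y}\{-\bar y:\ \delta\bar y\le x_1,\ \delta\bar y\le x_2,\ 0\le\bar y\le1\}.
\end{aligned}
\end{equation}
Every slack has maximum $1$ on $\Omega$, and $\osc(c)\le\frac32$. Let $\lambda_i$ be the multiplier of $\delta y\le x_i$.

A feasible point of [\textbf{MILP}] with $y=1$ has value at least $\frac12$. If $y<1$, then stationarity gives $\lambda_1+\lambda_2\ge1/\delta>M^d$. Both multipliers are therefore positive, so $x_1=x_2=\delta y$, and the value is $(1-\delta/2)y$. The origin is feasible with $\lambda_1=\lambda_2=\frac34M^d$. Hence $\zt=\mb 0$ is the unique optimal point.

Take any $\eps$-perturbation with $\eps=\frac1{100}$. The set $\Omega$ contains the origin and a unit segment in each coordinate direction. Thus every coefficient of an affine function $\varphi$, including the constant term, is at most $\nrm\varphi$ in absolute value. In particular, each slack changes by at most $4\eps$ on $[-1,1]^3$, and the perturbed follower still maximizes $y$.

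Suppose that the origin is bilevel feasible for the perturbed instance. Then some follower constraint is tight at the origin and has a positive coefficient of $y$. The perturbed constraint $y\le1$ is not tight, and the perturbed constraint $-y\le0$ has a negative coefficient. By symmetry, we may assume that the perturbed constraint $\delta y\le x_1$ has a positive coefficient of $y$.

Fix $x_2=\frac34$ and $y=\frac1{20}$. The perturbed slack of this constraint is negative at $x_1=-1$ and positive at $x_1=1$. Choose $x_1$ so that it vanishes, and call the resulting point $\bz$. Then $|x_1-\delta y|\le4\eps$. All other original slacks at $\bz$ are at least $\frac1{20}>4\eps$, so $\bz$ satisfies all perturbed constraints. The follower cannot increase $y$, and hence $\bz$ is bilevel feasible for the perturbed instance. Since $\Vert\bz\Vert_1\le1$,
\[
c'(\bz)-c'(\mb 0)\le\tfrac1{20}-\tfrac14\big(\tfrac34-4\eps\big)+\tfrac32\eps<0 .
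\]
Therefore, the origin is not optimal.
\end{proof}

\begin{remark}\label{rem:sign}
Theorem~\ref{thm:main} fails if perturbations must preserve the signs of the entries of $\bF$, and in particular if $\bF$ must stay fixed. Delete $x_2$ and its two constraints from \eqref{eq:box}. Take $\zc=(\frac34,\frac12)$, any $M>1$, and $0<\delta<1/(2M)$. Every point of $S_M$ then has $y=1$, so [\textbf{MILP-A}] returns $(1,1)$ with value $\frac34$. In any $\frac1{100}$-perturbation that keeps the coefficient $\delta$ positive, the construction above gives a bilevel feasible point with $y=\frac1{20}$ and a smaller objective value.
\end{remark}

\section{Verification below the threshold}\label{sec:hard}

To address \textbf{Q2}, we fix $\rho\ge0$ and consider the following problem:
\begin{itemize}
\item[] [\textbf{BLP-B}$_\rho$]: Given an instance of [\textbf{BLP}] satisfying \textbf{A1}, the point $\zc$, a rational $M>\Delta$, and an optimal solution $\zt$ of [\textbf{MILP-A}], decide whether $\zt$ is $(\rho\Delta/M)$-backward optimal.
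\end{itemize}
As in \cite{KP2026}, the optimality of $\zt$ for the MILP is a promise.

We use the gap version of maximum cut \cite{Hastad2001}. There are rational constants $0<\kappa_1<\kappa_2\le1$ for which it is NP-hard to distinguish multigraphs $(V,E)$ having a cut with at least $\kappa_2|E|$ edges from those in which every cut has at most $\kappa_1|E|$ edges.

\begin{theorem}\label{thm:hard}
For $\rho\ge1$, every instance of \textup{[\textbf{BLP-B}$_\rho$]} is a ``yes'' instance. For every fixed $\rho\in[0,1)$, the problem is \textup{coNP}-hard, even for min-max instances in which $\Delta$ is a constant and $M$ is any fixed, sufficiently large integer, both depending on $\rho$.
\end{theorem}
\begin{proof}
The first claim is Theorem~\ref{thm:main}. For $\rho<1$, let $\kappa:=(\kappa_1+\kappa_2)/2$ and $K:=\lceil5/(1-\rho)\rceil\ge5$. Fix an integer $M>504K^3/(\kappa_2-\kappa)$, and put
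\[
\delta:=\frac{K-2}{M},\qquad \eps:=\frac{\rho(K+2)}{M},\qquad \beta:=\frac{36K}{M}.
\]
These choices give
\begin{equation}\label{eq:par}
\delta-\eps\ge\frac1M,\qquad \eps\le\delta\le\frac KM,\qquad 14K^2\beta<\kappa_2-\kappa\le\frac12 .
\end{equation}
In particular, $\delta<\beta<\frac1{700}$ and $\delta K<1$.

Given $(V,E)$ with $E\ne\emptyset$, the leader chooses $x_0\le1$ and $x_i\in[0,1]$ for $i\in V$. The follower solves
\begin{subequations}\label{eq:cut}
\begin{align}
\min_{\by}\;& -Ky_0+\frac1{|E|}\sum_{e\in E}y_e\\
\text{s.t. }& \delta y_0\le x_0,\label{eq:wall}\\
& 0\le y_0\le1,\label{eq:y0}\\
& y_e\ge x_i-x_j-x_0,\quad y_e\ge x_j-x_i-x_0,\quad 0\le y_e\le2\qquad\forall e=ij\in E.\label{eq:ye}
\end{align}
\end{subequations}
The leader minimizes
\[
c(\bz)=Ky_0-\frac1{|E|}\sum_{e\in E}y_e-(K+\kappa)x_0 .
\]
This is a min-max instance with $\Delta=K+2$, so $\eps=\rho\Delta/M$. On $\Omega$, every slack is at most $4$, the slack of \eqref{eq:wall} is at most $1$, and $\osc(c)\le3K$. We take $M^p=4$ and the interior point $\zc$ given by $x_0=1-1/K$, $x_i=y_0=\frac12$ and $y_e=1$.

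\smallskip\noindent\emph{The solution of the MILP.}
At a bilevel feasible point, $x_0\in[0,1]$, $y_0=\min\{1,x_0/\delta\}$, and $y_e=\max\{0,|x_i-x_j|-x_0\}$. If $y_0=1$, then $y_e\le1-x_0$ gives
\begin{equation}\label{eq:top}
c(\bz)\ge-\kappa+(K+\kappa-1)(1-x_0)\ge-\kappa .
\end{equation}
If $y_0<1$, then the multiplier of \eqref{eq:wall} is at least $K/\delta$, and hence
\[
\bw^\top\bl\ge\Big(1-\frac1K-\frac\delta2\Big)\frac K\delta>\frac{K-2}{\delta}=M .
\]
Thus \eqref{eq:top} holds on all of $S_M$. Let $\zt$ be given by $x_0=y_0=1$, with all other coordinates zero. It has value $-\kappa$. It also has a multiplier equal to $K$ on $y_0\le1$, to $1/|E|$ on each $y_e\ge0$, and to zero elsewhere, so that $\bw^\top\bl=K/2+1\le M$. Hence $\zt$ is optimal for [\textbf{MILP-A}].

\smallskip\noindent\emph{Small cuts.}
Suppose that every cut has at most $\kappa_1|E|$ edges. By convexity, $\sum_{ij\in E}|x_i-x_j|\le\kappa_1|E|$ on $[0,1]^V$. A bilevel feasible point with $y_0<1$ has $x_0=\delta y_0$, and therefore
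\[
c(\bz)\ge\big(K-(K+\kappa)\delta\big)y_0-\kappa_1>-\kappa .
\]
Together with \eqref{eq:top}, this shows that $\zt$ is optimal for the unperturbed instance. The answer is ``yes''.

\smallskip\noindent\emph{A large cut.}
Suppose that some cut has at least $\kappa_2|E|$ edges, and take an arbitrary $\eps$-perturbation. We construct a bilevel feasible point of it that is better than $\zt$.

The set $\Omega$ contains the box given by $x_0\in[\frac12,1]$, $x_i,y_0\in[0,1]$ and $y_e\in[1,2]$. Considering the oscillation of an affine function $\varphi$ on this box, we obtain
\begin{equation}\label{eq:coef}
\Vert\nabla\varphi\Vert_1\le2\nrm\varphi,\qquad \Vert\nabla_{\by}\varphi\Vert_1\le\nrm\varphi .
\end{equation}
Since $\mb 1\in\Omega$, it follows that $|\varphi|\le9\nrm\varphi$ on $B:=\{\bz:\Vert\bz\Vert_\infty\le3\}$. Consequently, each slack changes by at most $36\eps\le\beta$ on $B$.

Set $x_i^*:=2\beta$ on one side of the cut and $x_i^*:=1-2\beta$ on the other. Consider the polyhedron
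\[
Z:=\{\bz:\ x_i=x_i^*\ \ \forall i\in V,\quad x_0\le\tfrac12,\quad \bs'(\bz)\ge\mb 0\}.
\]
It contains the point of $B$ with $x_0=y_0=\frac12$ and $y_e=\frac32$, at which all original follower slacks are at least $\frac14$. Every $\bz\in Z\cap B$ satisfies $\bs(\bz)\ge-\beta\mb 1$, and hence
\begin{equation}\label{eq:range}
-2\beta\le x_0\le\tfrac12,\qquad-\beta\le y_0\le1+\beta,\qquad-\beta\le y_e\le2+\beta .
\end{equation}
So $Z$ does not meet the boundary of $B$, and convexity gives $Z\subseteq B$.

Let $x_0^*$ be the minimum of $x_0$ over $Z$. At $\bx^*$, the perturbed follower has a non-empty compact feasible set. Let $\by^*$ be an optimal response, and put $\bz^*:=(\bx^*,\by^*)\in Z$. The original leader slacks at $\bz^*$ are at least $2\beta$, so the perturbed leader constraints hold. Thus $\bz^*$ is bilevel feasible for the perturbed instance.

We claim that, with $\alpha:=6\beta$,
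\begin{equation}\label{eq:small}
y_0^*\le(2K+1)\alpha .
\end{equation}
We may assume that $y_0^*\ge\alpha$. Define $\hat\bz:=(\bx^*,\hat\by)\in B$ by $\hat y_0:=\alpha$ and $\hat y_e:=(1-\alpha)y_e^*+\frac32\alpha$. At $\bx^*$ and $y_e=\frac32$, the original slacks of \eqref{eq:ye} are at least $\frac12-2\beta\ge\frac25$. At $\hat\bz$, they are therefore at least $-\beta+\frac25\alpha>\beta$. The original slacks of \eqref{eq:y0} at $\hat\bz$ also exceed $\beta$. Hence $\hat\bz$ strictly satisfies the perturbed constraints \eqref{eq:y0} and \eqref{eq:ye}.

Let $s_0'$ be the perturbed slack of \eqref{eq:wall}. If $s_0'(\hat\bz)>0$, we could decrease $x_0$ and remain in $Z$, contrary to the choice of $x_0^*$. So $s_0'(\hat\bz)\le0\le s_0'(\bz^*)$. By \eqref{eq:coef}, the $\by$-coefficients of this slack were changed by at most $\eps$ in the $\ell_1$-norm. Since $|\hat y_e-y_e^*|\le2\alpha$,
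\[
0\ge s_0'(\hat\bz)-s_0'(\bz^*)\ge(\delta-\eps)(y_0^*-\alpha)-2\alpha\eps .
\]
By \eqref{eq:par}, $\eps/(\delta-\eps)\le K$, and \eqref{eq:small} follows.

Finally, $y_e^*\ge|x_i^*-x_j^*|-x_0^*-\beta$ for each edge, so the average of the $y_e^*$ is at least $\kappa_2-5\beta-x_0^*$. Using \eqref{eq:range} and \eqref{eq:small}, we get
\[
c(\bz^*)\le Ky_0^*-\kappa_2+5\beta-(K+\kappa-1)x_0^*\le-\kappa_2+(12K^2+8K+5)\beta .
\]
By \eqref{eq:coef} and $\Vert\bz^*-\zt\Vert_\infty\le3$, the values of $c'-c$ at $\bz^*$ and $\zt$ differ by at most $18K\eps\le K\beta$. Since $K\ge5$,
\[
c'(\bz^*)-c'(\zt)\le\kappa-\kappa_2+(12K^2+9K+5)\beta\le\kappa-\kappa_2+14K^2\beta<0 .
\]
Thus $\zt$ is not optimal for any $\eps$-perturbation, and the answer is ``no''.
\end{proof}

The ``no'' instances also show, without any complexity assumption, that the bound $\Delta/M$ in Theorem~\ref{thm:main} cannot be improved by a constant factor.

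\section{Analysis of min-max case with integer leader variables}\label{sec:mm}

The map $\Phi$ does not preserve integrality. For min-max problems, a different perturbation leaves the leader's constraints and both objectives intact. In this section, any of the leader's variables may be required to be integer, both in [\textbf{BLP}] and in [\textbf{MILP-A}]. The set $\Omega$ remains the continuous constraint region.

\begin{theorem}\label{thm:mm}
Consider a min-max instance satisfying \textup{\textbf{A1}}, possibly with integer leader variables. Let $\zt$ be optimal for \textup{[\textbf{MILP-A}]}, and let $t$ be as in Lemma~\ref{lem:dual}. Then $\zt$ is optimal for the min-max instance obtained by replacing $(\mb L,\bF,\mb f)$ with
\[
\mb L'=\mb L-t\,\bw\mb a^\top,\qquad \bF'=\bF+t\,\bw\bg^\top,\qquad \mb f'=\mb f-t\,c(\zt)\,\bw .
\]
This instance is an $(\osc(c)/M)$-perturbation.
\end{theorem}
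\begin{proof}
The new slacks are $\bs'(\bz)=\bs(\bz)-t\,(c(\zt)-c(\bz))\,\bw$. The bound on the distance follows as in Theorem~\ref{thm:main}(a). Since $\bs'(\zt)=\bs(\zt)$, Lemma~\ref{lem:dual} shows that $\zt$ is bilevel feasible for the new instance.

Suppose that the new instance has a bilevel feasible point $\bz'=(\bx',\by')$ with $\tau:=t\,(c(\zt)-c(\bz'))>0$. By Lemma~\ref{lem:dual}, there is $\bl\in P$ with $\bw^\top\bl\le M$ and $\bl^\top\bs'(\bz')=0$. Moreover, $\bs(\bz')=\bs'(\bz')+\tau\bw\ge\mb 0$. The original follower's problem at $\bx'$ is thus primal and dual feasible. Let $\by^*$ be an optimal solution, and let $\bl^*$ be a multiplier of $\bz^*:=(\bx',\by^*)\in\Omega$.

For every $\boldsymbol\mu\in P$, we have
\[
\boldsymbol\mu^\top\big(\bs(\bz')-\bs(\bz^*)\big)=\bg^\top(\by'-\by^*)=c(\bz^*)-c(\bz').
\]
Taking $\boldsymbol\mu=\bl^*$ and then $\boldsymbol\mu=\bl$ yields
\[
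\tau\,\bw^\top\bl^*\le(\bl^*)^\top\bs(\bz')=c(\bz^*)-c(\bz')\le\bl^\top\bs(\bz')=\tau\,\bw^\top\bl\le\tau M .
\]
Hence $\bw^\top\bl^*\le M$, and $\bz^*$ is feasible for [\textbf{MILP-A}]. But $c(\bz^*)\le c(\bz')+\tau M<c(\bz')+\tau/t=c(\zt)$, a contradiction.
\end{proof}

The proof uses only the projection of the MILP onto $\bz$. It therefore also applies when complementarity is replaced by an exactly linearized strong duality equation, as in \cite{Zare2019}.

For binary min-max problems, one often dualizes the follower and drops $\by$ altogether; see \cite[Section~4]{KP2026}. With $X:=\{\bx\in\{0,1\}^{n_l}:\mb H\bx\le\mb h\}$, the resulting big-$M$ model is an exact linearization of
\begin{equation}\label{eq:MM}
\min\big\{\mb a^\top\bx+(\mb f-\mb L\bx)^\top\bl:\ \bx\in X,\ \bl\in P,\ \bl\le M^d\mb 1\big\}.
\end{equation}
This model needs neither aggregation nor a test, and $\bF$ can stay fixed.

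\begin{theorem}\label{thm:dual}
Consider a min-max instance with binary leader variables that satisfies \textup{\textbf{A1}} and whose follower is feasible for every $\bx\in X$. Let $\tilde\bx$ be optimal for \eqref{eq:MM}, and let $\sigma:=\osc(c)/M^d$. Then $\tilde\bx$ is an optimal leader decision of an instance that differs only in $\mb L$ and $\mb f$, by at most $\sigma$ and $n_l\sigma$ per entry, respectively.
\end{theorem}
\begin{proof}
On $\{0,1\}^{n_l}$, the function $\Vert\bx-\tilde\bx\Vert_1$ is affine, with coefficients $\pm1$ and constant term at most $n_l$. Replace $\mb f-\mb L\bx$ by $\mb f-\mb L\bx+\sigma\Vert\bx-\tilde\bx\Vert_1\mb 1$. Let $\psi(\bx)$ and $\psi'(\bx)$ be the leader's costs at $\bx\in X$ before and after this change. By duality, $\psi'(\bx)$ is the minimum over $\bl\in P$ of
\begin{equation}\label{eq:psi}
\mb a^\top\bx+(\mb f-\mb L\bx)^\top\bl+\sigma\Vert\bx-\tilde\bx\Vert_1\,\mb 1^\top\bl ,
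\end{equation}
and $\psi(\bx)$ is the same minimum without the last term. In particular, $\psi'(\tilde\bx)=\psi(\tilde\bx)$.

Let $\bx\ne\tilde\bx$ and $\bl\in P$. If $\bl\le M^d\mb 1$, then \eqref{eq:psi} is at least the optimal value of \eqref{eq:MM}, which is at least $\psi(\tilde\bx)$. Otherwise, $\mb 1^\top\bl>M^d$, and \eqref{eq:psi} is at least $\psi(\bx)+\osc(c)$. This is again at least $\psi(\tilde\bx)$, since $\psi(\bx)$ and $\psi(\tilde\bx)$ are values of $c$ on $\Omega$. Hence $\psi'(\bx)\ge\psi'(\tilde\bx)$.
\end{proof}

\section{Conic followers}\label{sec:conic}

Finally, let all variables be continuous again, and replace the follower's constraints by $\bs(\bz)\in\mathcal C$, where $\mathcal C$ is a closed convex cone with dual cone $\mathcal C^*$. This includes second-order cone and semidefinite followers. The set $\Omega$ is redefined accordingly. Now an optimal response may have no multiplier at all, so the KKT reformulation can lose solutions even without a dual bound; see Dempe and Dutta \cite{Dempe2012}. We consider
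\begin{equation}\label{eq:conic}
\min\big\{c(\bz):\ \bz\in\Omega,\ \bl\in\mathcal C^*,\ \bg+\bF^\top\bl=\mb 0,\ \bl^\top\bs(\bz)=0,\ \bw^\top\bl\le M\big\}.
\end{equation}
The next result requires strict feasibility at one leader decision only.

\begin{theorem}\label{thm:conic}
Suppose that $\Omega$ is bounded, $\zc\in\Omega$, $\bw=\bs(\zc)\in\operatorname{int}\mathcal C$, and $M>\Delta$. If $(\zt,\tilde\bl)$ is optimal for \eqref{eq:conic} and $\bw^\top\tilde\bl<M$, then $\zt$ is a global optimum of the conic bilevel problem with the same cone and the data \eqref{eq:data}, where $t=1/M$.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:primal} and its proof remain valid when the inequalities for $\bs$ are read in the order induced by $\mathcal C$. The vector $\tilde\bl/(1-t\bw^\top\tilde\bl)\in\mathcal C^*$ satisfies \eqref{eq:dual} and is orthogonal to $\bs'(\zt)=\bs(\zt)$. By weak duality, $\zt$ is bilevel feasible for the perturbed problem.

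Let $\bz'=(\bx',\by')$ be any bilevel feasible point of that problem. The affine set of all pairs $(\bg^\top(\by-\by'),\bs'(\bx',\by))$ does not meet the open convex cone $(-\infty,0)\times\operatorname{int}\mathcal C$. By separation, there is a nonzero pair $(\lambda_0,\bl')\in\mathbb R_+\times\mathcal C^*$ with
\[
\lambda_0\,\bg^\top(\by-\by')-\bl'^\top\bs'(\bx',\by)\ge0\qquad\text{for all }\by .
\]
It follows that $\lambda_0\bg+\bF'^\top\bl'=\mb 0$ and $\bl'^\top\bs'(\bz')=0$.

Since $\bw\in\operatorname{int}\mathcal C$, the number $\nu:=\lambda_0+t\bw^\top\bl'$ is positive. Then $\bl:=\bl'/\nu$ satisfies $\bg+\bF^\top\bl=\mb 0$ and $\bw^\top\bl\le M$. By \eqref{eq:scale}, it is orthogonal to $\bs(\Phi(\bz'))$. Thus $(\Phi(\bz'),\bl)$ is feasible for \eqref{eq:conic}, and so $c(\Phi(\bz'))\ge c(\zt)$. Applying \eqref{eq:scale} once more gives $c'(\bz')\ge c(\zt)=c'(\zt)$.
\end{proof}

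\section{Conclusion}\label{sec:conclusion}

An unverified big-$M$ can still carry a global optimality guarantee. For a continuous BLP with a bounded constraint region, an aggregated dual bound $M>\Delta$ amounts to solving exactly an instance within relative distance $\Delta/M$. The modeler can therefore choose $M$ from the accuracy of the data, and nothing remains to be verified afterwards. Certifying any fixed smaller fraction of this distance is coNP-hard. The shape of the bound matters: in the KKT formulation, componentwise bounds give no such guarantee in general, and Corollary~\ref{cor:test} provides a test under which they do.

When the follower's matrix is known exactly, as in many network models, a normwise perturbation may have no interpretation, and the negative results of \cite{KP2026,Kleinert2020} retain their force. We leave two questions open. The first is whether [\textbf{MILP-A}] is backward stable for problems with integer leader variables outside the min-max class. The second is how the guarantee changes under the integrality and feasibility tolerances of floating-point solvers.

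\end{document}
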